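# Closed-Form Stable Manifolds and Simple Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Counting is the smallest piece of recursion that a model of language has to master, and a simple recurrent network (SRN) masters it geometrically. While the network reads $a^n$, its state approaches a fixed point. While it reads $b^n$, the state follows the stable manifold of a saddle and departs after a time determined by $n$ (Rodriguez et al., 1999). Sakurai and Shinozawa (Sakurai & Shinozawa, 2008) turned this picture into a necessary condition: under their postulates, an SRN with two hidden units recognizes $\{a^nb^n \mid n>0\}$ only if the limit point for $a$ lies on a stable manifold for $b$.

To build a network from this condition, one has to know where the manifold is. Finding it too hard to calculate in general, they arranged for it to be a straight line, and observed that the axes and their bisectors were available. We ask what else was available. *Which stable manifolds of an SRN can be given by a formula?*

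We answer the question for tanh networks of any width whose recurrent weight matrix is invertible. A formula here means any differentially algebraic function.

The paper has two parts. In the first, we prove that a stable or unstable manifold of a hyperbolic fixed point has a formula if and only if it is flat and defined by equations $s_i=\pm s_j$ and $s_i=\text{const}$. For all weight matrices outside an explicit proper algebraic set, and for all biases, the manifolds of a saddle satisfy no algebraic differential equation at all. In the second part, we prove that no non-constant eigenfunction that is analytic at a fixed point has a formula. Such a function is what would read the content of the counter.

## 2. Simple manifolds and closed forms

A statement that something has no formula is only as strong as the class of formulas allowed. We take a large class. A function of one variable is *differentially algebraic* if it satisfies an equation $P(x,\varphi,\varphi',\dots,\varphi^{(r)})=0$ with $P$ a non-zero polynomial. The class contains the algebraic functions, the exponential and the logarithm, and the elliptic, Bessel and hypergeometric functions. It is closed under arithmetic, composition, inversion and integration. Its version in several variables contains every function computed by a finite feed-forward tanh network. It does not contain the gamma function or arbitrary infinite series.

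A network has one evident source of simple invariant sets. Two units that receive equal or opposite inputs give equal or opposite outputs, and a unit that receives a constant input gives a constant output. We call this *synchrony*. The bisector used by Sakurai and Shinozawa is an instance.

Other maps have other sources. For example, the stable manifold of $(x,y)\mapsto(x/2,\,2y+x^2)$ is the parabola $y=-4x^2/7$. Our task is to exclude every such coincidence for an SRN, however its invertible weight matrix is tuned.

## 3. Stable manifolds

In this section, we show that synchrony is the only source of stable manifolds in closed form. We first prove that, once synchrony is removed, the activations at all times are algebraically independent on the manifold. It follows that the differential equations of the manifold are preserved by a large group. We then show that the group is too large for the manifold to have a formula.

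### 3.1 Background

Research on the invariant manifolds of recurrent networks has followed two routes:

- numerical computation, by algorithms for ReLU networks (Eisenmann et al., 2025), by fitting spectral submanifolds (Marraffa et al., 2025), or by learning eigenfunctions that vanish on the manifold (Dabholkar & Barak, 2025);
- determination of the synchrony subspaces that a weight matrix leaves invariant (see (Nijholt et al., 2023) and the work cited there).

Neither route tells us whether a curved manifold of a sigmoidal network can have a formula.

The closest results of that kind concern maps of one variable. Ritt (Ritt, 1926) and Becker and Bergweiler (Becker & Bergweiler, 1995) determined when the linearizing functions of rational maps are differentially algebraic. Bergweiler (Bergweiler, 1995) and Aschenbrenner and Bergweiler (Aschenbrenner & Bergweiler, 2015) treated entire maps. In one variable, however, there are no saddles. We know of no earlier theorem of this type for the stable manifolds of a sigmoidal network, even with two units.

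Several ideas in the proof are borrowed. Ax's theorem has been applied to attention networks in (Marcotte & Bruna, 2026). The count in Lemma 6 is a predimension argument in the manner of (Zilber, 2005). Taking Zariski closures of the jets of a map is the idea behind Malgrange's groupoid (Malgrange, 2001; Casale, 2006). Generating polynomial vector fields from a few of them, as in Lemma 9, is familiar from control theory (Cuchiero et al., 2020).

### 3.2 Preliminaries

When the input character is fixed, an SRN with $d$ hidden units is the map

$$f(s)=\sigma(Ws+b),\qquad \sigma(x)=\frac{1-e^{-x}}{1+e^{-x}}=\tanh\frac x2, \tag{1}$$

where $\sigma$ acts on each component and $b\in\mathbb R^d$ includes the contribution of the input. Networks with $\tanh x$ take this form after the weights are rescaled. **We assume that $W=(w_{ij})$ is invertible.** Then $f$ is an analytic diffeomorphism of $\mathbb R^d$ onto $(-1,1)^d$.

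A fixed point is *hyperbolic* if $Df$ has no eigenvalue of modulus one there. A hyperbolic fixed point is a *saddle* if there are eigenvalues on both sides of the unit circle. Besides elementary facts about algebraic groups, we use three published results.

**Theorem 1** (Analytic stable manifold theorem; see (Cabré et al., 2003)). The local stable and unstable manifolds of a hyperbolic fixed point of an analytic diffeomorphism are analytic, and are tangent to the stable and unstable subspaces.

**Theorem 2** (Ax, 1971). Let $u_1,\dots,u_n$, $n\ge1$, be germs of real analytic functions at a point of $\mathbb R^m$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

**Theorem 3** (Sussmann, 1992). Let $(\alpha_k,\beta_k)$ be finitely many real pairs with $\alpha_k\ne0$, no two of which are equal or opposite. Then $1$ and the functions $\tau\mapsto\sigma(\alpha_k\tau+\beta_k)$ are linearly independent.

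### 3.3 Symbols and terminology

**Definition 4.** A *synchrony plane* is a non-empty affine subspace of $\mathbb R^d$ defined by equations of the forms $s_i=s_j$, $s_i=-s_j$ and $s_i=c$. The whole space is allowed. The matrix $W$ is *primitive* if some power of $(|w_{ij}|)$ has only positive entries. In particular, a fully connected network is primitive.

**Definition 5.** Write an analytic manifold $\Gamma\subset\mathbb R^d$ of dimension $m$ locally as the graph of $\varphi=(\varphi_1,\dots,\varphi_{d-m})$ over $m$ of the coordinates, $x=(x_1,\dots,x_m)$. Let $K(\Gamma)$ be the field generated over $\mathbb R$ by the $x_k$ and all $\partial^\alpha\varphi_l$, $|\alpha|\ge0$.

- $\Gamma$ is *differentially algebraic* if $K(\Gamma)$ has finite transcendence degree.
- For $0<m<d$, $\Gamma$ is *hypertranscendental* if these generators are algebraically independent, that is, if $\varphi$ satisfies no algebraic differential equation.

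The same terms apply to a function through its graph.

A plane curve has exactly one of the two properties. In higher dimensions, the second is much stronger than the negation of the first. Neither depends on the choice of $x$, by the chain rule, or on the point of a connected $\Gamma$, by the identity theorem.

Suppose that $\psi$ is a local analytic diffeomorphism whose Jacobian matrix is rational in $s$ and $\psi(s)$. The map $f$ is an example. The field $K(\Gamma)(\psi(s))$ is closed under differentiation, so it contains $K(\psi(\Gamma))$. The same applies to $\psi^{-1}$. Hence

$$\Gamma\text{ is differentially algebraic}\iff\psi(\Gamma)\text{ is differentially algebraic}. \tag{2}$$

From now on, $\Gamma$ is a germ of an analytic manifold at a fixed point $q$, with $f(\Gamma)=\Gamma$. The real analytic germs on $\Gamma$ form an integral domain $\mathcal O$, and $Tu=u\circ f$ is an automorphism of $\mathcal O$ and of its fraction field. For $t\in\mathbb Z$, define the *activations* and the *net inputs* by

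$$s_i(t)=T^t(s_i|_\Gamma),\qquad a_i(t)=\sum_jw_{ij}s_j(t-1)+b_i .$$

They are elements of $\mathcal O$ and satisfy

$$s_i(t)=\sigma(a_i(t)),\qquad e^{a_i(t)}=\frac{1+s_i(t)}{1-s_i(t)}. \tag{3}$$

Let $\Lambda\subset\mathcal O/\mathbb R$ be the span of the net inputs over $\mathbb Q$. The exponential of an element of $\Lambda$ is defined up to a constant factor, which never matters below.

### 3.4 Independence of the activations

**Lemma 6.**

1. Elements of $\Lambda$ that are linearly independent over $\mathbb Q$ have algebraically independent exponentials.
2. Non-constant activations that are pairwise distinct up to sign are linearly independent over $\mathbb R$ modulo constants.
3. If $s_i(t+k)=\pm s_i(t)$ with $k\ne0$, then $s_i(t)$ is constant.

**Proof.** The space $\Lambda$ is a finitely generated module over $\mathbb Q[T,T^{-1}]$. Its torsion submodule $\Lambda_0$ therefore has finite dimension over $\mathbb Q$. We first work relative to $\Lambda_0$, and then show that $\Lambda_0=0$.

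*Step 1.* For a finite-dimensional subspace $A\subset\Lambda$, let $E_A$ be the field generated over $\mathbb R$ by the exponentials of its elements, and put

$$\delta(A)=\dim A-\operatorname{trdeg}E_A .$$

Adding one dimension to $A$ raises the transcendence degree by at most one, so $\delta$ is non-decreasing. Since $E_{A+B}=E_AE_B$ and $E_{A\cap B}\subset E_A\cap E_B$, we have

$$\delta(A+B)+\delta(A\cap B)\ge\delta(A)+\delta(B). \tag{4}$$

If $A$ is spanned by the $a_i(t)$ with $|t|\le N$, then (3) shows that $E_A$ contains all these net inputs except possibly the $d$ functions $a_i(-N)$. Theorem 2 gives $\delta(A)\le d$. Every finite-dimensional subspace lies in such an $A$, so $\delta$ has a maximum.

Take $A$ of least dimension attaining the maximum. By (4), $A\cap TA$ also attains it, so $TA=A$ and $A\subset\Lambda_0$. Thus $\Lambda_0$ attains the maximum. With $E_0=E_{\Lambda_0}$, this means:

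(∗) Elements of $\Lambda$ that are linearly independent modulo $\Lambda_0$ have exponentials that are algebraically independent over $E_0$.

*Step 2.* Call an activation *free* if its net input is not in $\Lambda_0$. The other activations belong to $E_0$ by (3). We claim:

(∗∗) Free activations that are pairwise distinct up to sign are linearly independent over $\mathbb R$ modulo $E_0$.

Suppose that $\sum_kc_k\sigma(v_k)=\eta\in E_0$ for such activations. The $v_k$ generate a free abelian group in $\Lambda/\Lambda_0$. Lift a basis of this group to $u=(u_1,\dots,u_n)\in\mathcal O^n$. Then

$$v_k=\nu_k\cdot u+z_k,$$

where $\nu_k\in\mathbb Z^n\setminus\{0\}$ and $z_k\in\mathcal O$ represents an element of $\Lambda_0$. The pairs $(\nu_k,z_k)$ are distinct up to sign. With $Y_i=e^{u_i}$, the relation reads

$$\sum_kc_k\,\frac{e^{z_k}Y^{\nu_k}-1}{e^{z_k}Y^{\nu_k}+1}=\eta .$$

By (∗), it remains true when the $Y_i$ are indeterminates.

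Evaluate its coefficients at a point $p\in\Gamma$ where $\eta$ is defined and the pairs $(\nu_k,z_k(p))$ are still distinct up to sign. Substitute $Y_i=e^{\theta_i\tau}$, where $\theta\in\mathbb R^n$ is orthogonal to none of the non-zero vectors $\nu_k$, $\nu_k\pm\nu_l$. We obtain

$$\sum_kc_k\,\sigma\big((\nu_k\cdot\theta)\tau+z_k(p)\big)=\eta(p)\qquad\text{for all }\tau .$$

By Theorem 3, every $c_k$ is zero.

*Step 3.* Let $V$ be the real span of the free activations. By (∗∗), $V\cap E_0=0$, and the free activations, taken up to sign, form a basis of $V$. The map $T$ permutes this basis up to sign. It has no finite orbit, because $T^k\sigma(v)=\pm\sigma(v)$ with $k\neq0$ gives $T^kv=\pm v$ and hence $v\in\Lambda_0$. Therefore $P(T)$ is injective on $V$ for every non-zero polynomial $P$.

Let $u\in\mathcal O$ represent an element of $\Lambda_0$, so that $P(T)u$ is constant for some $P\ne0$. Since $u$ is an affine combination of activations, $u=u'+u''$ with $u'\in V$ and $u''\in E_0$. Both $V$ and $E_0$ are stable under $T$, so $P(T)u'\in V\cap E_0=0$. Hence $u'=0$ and $u\in E_0$.

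Thus $E_0$ contains a basis of $\Lambda_0$ together with its exponentials, although $\operatorname{trdeg}E_0\le\dim\Lambda_0$. Theorem 2 forces $\Lambda_0=0$. Now $E_0=\mathbb R$, and free means non-constant. The three assertions are (∗), (∗∗) and the absence of finite orbits. □

**Lemma 7.** The affine hull $\Pi$ of $\Gamma$ is a synchrony plane, and $f(\Pi)\subset\Pi$. With suitable units as coordinates, $f|_\Pi$ has the form (1) with an invertible matrix.

**Proof.** Let $\Pi$ be defined by all the equations $s_i=q_i$ and $s_i=\pm s_j$ that hold on $\Gamma$. As coordinates on $\Pi$, take one unit from each class of non-constant units that agree up to sign. By Lemma 6(2), these coordinates satisfy no affine relation on $\Gamma$. So $\Pi$ is the affine hull.

Since $\sigma$ is odd and injective, each defining equation of $\Pi$, imposed on $f(s)$, is equivalent to an affine equation in $s$. That equation holds on $\Gamma$, and hence on $\Pi$. Thus $f(\Pi)\subset\Pi$. Substituting for the omitted units gives the form (1). The new matrix is invertible because $f$ is injective. □

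We call $f|_\Pi$ the *reduced network*. If $\Gamma$ is the stable or unstable manifold of a hyperbolic fixed point of $f$, it is the same for the reduced network.

One unit might still repeat another after a delay. The next lemma excludes this.

**Lemma 8.** Suppose that $\Gamma$ is either a full neighbourhood of $q$, or the stable or unstable manifold of a hyperbolic $q$ with $\Pi=\mathbb R^d$. Then the activations $s_i(t)$, for $1\le i\le d$ and $t\in\mathbb Z$, are algebraically independent.

**Proof.** The activations are non-constant, and those at any one time are distinct up to sign. By Lemma 6(3), for each pair $(i,j)$ there is at most one $k$ with $s_j(0)=\pm s_i(k)$. Let $S$ be the largest $k$ that occurs, and suppose $S>0$. Let $I$ and $J$ be the sets of those $i$ and those $j$, respectively, that occur with $k=S$. They are disjoint, since a common element would give the delay $2S$.

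If $s_j(0)=\varepsilon s_i(S)$ with $\varepsilon=\pm1$, then $a_j(1)=\varepsilon a_i(S+1)$. Hence

$$\sum_lw_{jl}\,s_l(0)-\varepsilon\sum_lw_{il}\,s_l(S)\quad\text{is constant}.$$

By Lemma 6(2), every activation that has a non-zero coefficient in one sum must appear, up to sign, in the other. Thus $w_{jl}\ne0$ implies $l\in J$, and $w_{il}\ne0$ implies $l\in I$.

So $I$ and $J$ are sub-networks that receive input only from themselves. Their maps $f_I$ and $f_J$ have invertible matrices, because $W$ is block triangular. The projection $\pi$ onto their coordinates satisfies $\pi\circ f=(f_I\times f_J)\circ\pi$.

The projection maps $\Gamma$ onto a product germ $\Gamma_I\times\Gamma_J$. This is clear for a full neighbourhood. In the stable case, $\pi$ maps $\Gamma$ into the stable manifold of $f_I\times f_J$, which is a product. It maps the stable subspace onto the stable subspace, so it is a submersion between the two manifolds. The unstable case is identical.

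Now $s_i(S)$ is a function on $\Gamma_I$ and $s_j(0)$ is a function on $\Gamma_J$. They agree up to sign on the product, so both are constant. This is a contradiction, and $S=0$.

All activations are therefore distinct up to sign. By Lemma 6(2), they are linearly independent modulo constants. Since $W$ is invertible, so are the net inputs. Lemma 6(1) and (3) finish the proof. □

### 3.5 Necessary and sufficient condition

Fix $r\ge3$. Let $G$ be the group of $r$-jets (Taylor polynomials of degree $r$) of invertible holomorphic maps $(\mathbb C^d,0)\to(\mathbb C^d,0)$. It is a connected algebraic group. Put $U=(\mathbb C\setminus\{\pm1\})^d$. The addition formula for tanh gives, with $y=f(s)$,

$$f(s+h)-f(s)=M_y(\sigma(Wh)),\qquad M_y(h)_i=\frac{(1-y_i^2)\,h_i}{1+y_ih_i}. \tag{5}$$

For $y\in U$, let $g(y)\in G$ be the jet of $M_y\circ\sigma\circ W$. Its coefficients are polynomials in $y$. Let $H$ be the Zariski closure of the group generated by $g(U)$.

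**Lemma 9.** $H$ contains every invertible jet of the form $h\mapsto(\psi_1(h_1),\dots,\psi_d(h_d))$. If $W$ is primitive, then $H=G$.

**Proof.** The group contains $M_y=g(y)g(0)^{-1}$. Let only $y_i$ be non-zero. In the variable $z=1/h_i$, the map $M_y$ is $z\mapsto(z+y_i)/(1-y_i^2)$, and $M_yM_{-y}^{-1}$ is translation by $2y_i/(1-y_i^2)$. All translations and all non-zero multipliers occur. So $H$ contains every map $h_i\mapsto\alpha h_i/(1+\beta h_i)$, $\alpha\neq0$, of a single coordinate. In particular, it contains the invertible diagonal matrices.

As $\lambda\to0$, the conjugate $\lambda^{-1}\sigma(\lambda Wh)$ tends to $Wh/2$. Hence $W\in H$, and the componentwise map $2\sigma$ is in $H$. Rescaling all coordinates but the $i$-th in the same way, we find that $H$ contains $2\sigma$ acting on $h_i$ alone. It then contains the curve

$$h_i\mapsto2\lambda^{-1}\sigma(\lambda h_i)=h_i-\lambda^2h_i^3/12+\cdots,$$

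which is polynomial in $\lambda^2$. So the Lie algebra $\mathfrak h$ of $H$ contains $h_i\partial_i$, $h_i^2\partial_i$ and $h_i^3\partial_i$. The identity $[h_i^2\partial_i,h_i^k\partial_i]=(k-2)h_i^{k+1}\partial_i$ supplies the higher powers. This proves the first assertion.

Let $W$ be primitive. For a suitable $N$ and generic diagonal matrices $\Delta_k$, the matrix $R=W\Delta_1W\cdots\Delta_NW\in H$ has no zero entry, because different paths contribute different monomials. With $E_{ij}$ denoting the matrix units, $\mathfrak h$ contains $RE_{kk}R^{-1}$. Its $(i,j)$ entry is $R_{ik}(R^{-1})_{kj}$, which is non-zero for some $k$. Since $\mathfrak h$ is stable under conjugation by diagonal matrices, it contains every $E_{ij}$. Thus $GL_d(\mathbb C)\subset H$.

The linear conjugates of $h_1^k\partial_1$ are the vector fields $\ell(h)^kv$, where $\ell$ is a linear form with $\ell(v)=1$. By scaling and passing to limits, $\mathfrak h$ contains $\ell(h)^kv$ for all $\ell$ and $v$. These span the homogeneous vector fields of degree $k$, so $H=G$. □

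**Lemma 10.** Suppose that the activations on $\Gamma$ are algebraically independent. Let $G$ act algebraically on a complex variety $X$. Let $j$ be a map from $\Gamma$ to an affine open subset of $X$, with coordinates that are quotients of analytic germs, such that

$$j(f(s))=g(f(s))\cdot j(s). \tag{6}$$

Let $Z$ be the Zariski closure in $X$ of the values of $j$. Then $Z$ is invariant under $H$, and the pairs $(s,j(s))$ are Zariski dense in $\mathbb C^d\times Z$.

**Proof.** The Zariski closure of the values of a tuple of meromorphic germs is irreducible, and its dimension is the transcendence degree of the tuple over $\mathbb C$. Real functions that are algebraically independent over $\mathbb R$ remain so over $\mathbb C$.

Put $j_t=j\circ f^t$, and let $\gamma\le d$ be the transcendence degree of the tuple $s(1)$ over $\mathbb C(j_0)$. Applying $T$, we see that $s(t)$ has the same degree over $\mathbb C(j_{t-1})$. By (6), the field $\mathbb C(j_0,s(1),\dots,s(t-1))$ contains the coordinates of $j_{t-1}$. Therefore, for every $n$,

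$$nd\le\operatorname{trdeg}\mathbb C\big(j_0,s(1),\dots,s(n)\big)\le\dim Z+n\gamma .$$

It follows that $\gamma=d$. So the values of $(s(1),j_0)$ are dense in $U\times Z$.

The automorphism $(y,\xi)\mapsto(y,g(y)\cdot\xi)$ of $U\times X$ sends these values to those of $(s(1),j_1)$, which also lie in $U\times Z$. It therefore maps $U\times Z$ onto a closed subvariety of $U\times Z$ of the same dimension, that is, onto itself. Hence $g(y)Z=Z$ for all $y\in U$. The stabilizer of $Z$ is a closed subgroup, so it contains $H$.

The values of $(s(1),j_1)$, being the image of a dense set, are dense in $U\times Z$. Applying $T^{-1}$ gives the last assertion. □

**Theorem 11.** Let $W$ be invertible, and let $\Gamma$ be the local stable or unstable manifold of a hyperbolic fixed point of (1). Then $\Gamma$ is differentially algebraic if and only if it is open in a synchrony plane.

More precisely, suppose that $\Gamma$ is not open in its affine hull $\Pi$, and write it as a graph $\varphi(x)$ in the coordinates of the reduced network.

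1. Every $\varphi_l$ is non-constant. Whenever $\partial\varphi_l/\partial x_k\not\equiv0$, the derivatives $\partial^n\varphi_l/\partial x_k^n$, $n\ge1$, are algebraically independent.
2. If the matrix of the reduced network is primitive, then $\Gamma$ is hypertranscendental in $\Pi$.

**Proof.** An open part of a plane is differentially algebraic, and $\Pi$ is a synchrony plane by Lemma 7. So it suffices to prove the numbered assertions. Pass to the reduced network. Then $\Pi=\mathbb R^d$, no $\varphi_l$ is constant, and Lemma 8 applies.

Let $m=\dim\Gamma$, and let $X$ be the variety of $r$-jets of $m$-dimensional complex submanifolds through the origin of $\mathbb C^d$. The group $G$ acts transitively on $X$. The jets of graphs over $x$ form an affine open subset, whose coordinates are the derivatives of orders $1$ to $r$.

Let $j(s)$ be the jet of the translate $\Gamma-s$. By (5), $g(f(s))$ carries the jet of $\Gamma-s$ to that of $\Gamma-f(s)$. So (6) holds, and $Z$ is invariant under $H$ by Lemma 10.

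Choose $s\in\Gamma$ at which $\partial\varphi_l/\partial x_k\ne0$. By Lemma 9, we remain in $Z$ when we replace $\varphi_l(x+h)-\varphi_l(x)$ by

$$\psi\big(\varphi_l(x+h)-\varphi_l(x)\big),$$

where $\psi$ is any invertible jet in one variable. On the $k$-th axis, the inner function is itself invertible. Hence the first $r$ derivatives along this axis take, on $Z$, all values with a non-zero first entry. No non-zero polynomial in them vanishes on $Z$, and so none vanishes on $\Gamma$. Since $r$ is arbitrary, assertion 1 follows.

If the matrix is primitive, then $H=G$ and $Z=X$. The pairs $(s,j(s))$ are then dense in $\mathbb C^d\times X$ for every $r$. This is assertion 2. □

**Corollary 12.** Let $W$ be invertible and primitive. Suppose that it leaves invariant no synchrony plane through the origin other than $\{0\}$ and $\mathbb R^d$. Then, for every $b$, the stable and unstable manifolds of every saddle are hypertranscendental.

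**Proof.** The plane $L=\Pi-q$ is a non-zero synchrony plane through the origin. It is invariant under $Df(q)=\Delta W$, where $\Delta=\operatorname{diag}((1-q_i^2)/2)$. It is also invariant under $\Delta$, because $q\in\Pi$. Hence $WL=L$, so $L=\mathbb R^d$, and Theorem 11(2) applies. □

Only finitely many synchrony planes pass through the origin. The hypothesis of Corollary 12 therefore holds outside a proper algebraic set of matrices.

**Corollary 13.** Let $d=2$ and let $W$ be invertible. The stable curve of a saddle $q$ is hypertranscendental unless it lies on one of the following lines:

- $s_1=q_1$, in which case $w_{12}=0$;
- $s_2=q_2$, in which case $w_{21}=0$;
- $s_2=\varepsilon s_1$ with $\varepsilon=\pm1$, in which case $b_2=\varepsilon b_1$ and $w_{21}+\varepsilon w_{22}=\varepsilon w_{11}+w_{12}$.

**Proof.** These are the one-dimensional synchrony planes. The conditions on the weights follow from $f(\Pi)\subset\Pi$. □

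**Corollary 14.** The first assertion of Theorem 11 holds for any composition $f_p\circ\cdots\circ f_1$ of maps (1) with invertible matrices. In particular, it holds for hyperbolic periodic points and for periodically repeated input words.

**Proof.** Consider the network with $pd$ units

$$(s^1,\dots,s^p)\mapsto\big(f_p(s^p),f_1(s^1),\dots,f_{p-1}(s^{p-1})\big).$$

Its matrix is invertible, and its $p$-th iterate is the product of the cyclic rearrangements of the composition. It has a hyperbolic fixed point whose stable (or unstable) manifold is $\Gamma^1\times\cdots\times\Gamma^p$, where $\Gamma^1$ is the given manifold.

The affine hull of this product is the product of the hulls, so the hull of $\Gamma^1$ is a synchrony plane. Choose the graph coordinates block by block. If $\Gamma^1$ is not open in its hull, apply Theorem 11(1) to a component $\varphi_l$ in the first block. □

### 3.6 An example

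Write $f_+$ and $f_-$ for the maps of the characters $a$ and $b$, with biases $b_+$ and $b_-$. The network of Sakurai and Shinozawa has

$$W=\frac1{15}\begin{pmatrix}34&-16\\-16&34\end{pmatrix},\qquad b_-=0 .$$

The origin is a saddle of $f_-$ with eigenvalues $3/5$ and $5/3$. Its stable curve is the diagonal, which contains the attracting fixed point $(0.8,0.8)$ of $f_+$.

Replace $b_-$ by a small vector with unequal components. The saddle persists, and its stable direction stays close to $(1,1)$. The diagonal is no longer invariant, and the other lines in Corollary 13 have the wrong direction. The stable curve is therefore hypertranscendental. By (2), so is every arc of the global stable curve.

The necessary condition can still be met. Take $p$ on the new curve near $(0.8,0.8)$, and put

$$b_+=\psi(p),\qquad\psi(p)=\sigma^{-1}(p)-Wp .$$

Then $p$ is an attracting fixed point of $f_+$. The matrix $D\psi(p)$ is rational in $p$, and it is invertible because $1$ is not an eigenvalue of $Df_+(p)$. By (2), the biases $b_+$ obtained in this way form a hypertranscendental curve. Thus, after an arbitrarily small change of one weight, the equation that the input weights must satisfy has no closed form.

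### 3.7 Discussion for stable manifolds

None of the following hypotheses can simply be dropped.

- *Invertibility.* For $f(s)=(\sigma(4s_1),\sigma(s_1))$, the unstable manifold of the origin is $\{(\sigma(4\tau),\sigma(\tau))\}$. This is an arc of an algebraic curve, and it is not straight.
- *Stable or unstable manifolds, rather than all invariant ones.* For $f(s)=(\sigma(s_1),\sigma(s_2))$, the curve $s_2=\sigma(s_1)$ is invariant. It exhibits the delayed synchrony that Lemma 8 excludes.
- *Primitivity in Theorem 11(2).* For two uncoupled copies of a planar network with a curved stable manifold, the stable manifold satisfies $\partial\varphi_1/\partial x_2=0$.
- *Discrete time.* In a continuous-time tanh network, each branch of a one-dimensional stable manifold is a trajectory, and so it is differentially algebraic.

## 4. Reading the counter

A stable manifold shows where the large values of the counter accumulate. To read the value itself, one wants an eigenfunction in the sense of Koopman, that is, a solution of

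$$\Phi\circ f=\mu\Phi . \tag{7}$$

If $f=f_-$ and $\mu>1$, then $-\log_\mu|\Phi|$ falls by exactly one with each $b$. Analytic solutions exist, for example, whenever $f$ is analytically linearizable at $q$. In this section, we show that synchrony never yields a formula for them.

### 4.1 Results

**Theorem 15.** Let $W$ be invertible, let $q$ be any fixed point of (1), and let $\Phi$ be a non-constant real analytic germ at $q$ that satisfies (7). Then $\Phi$ is not differentially algebraic. If $W$ is primitive, then $\Phi$ is hypertranscendental.

**Proof.** Let $\Gamma$ be a full neighbourhood of $q$, so that Lemma 8 applies. Let $X$ consist of the polynomials of degree at most $r$ with constant term $1$. The group $G$ acts on $X$ by composition with the inverse jet. Let $j(s)$ be the Taylor polynomial of $h\mapsto\Phi(s+h)/\Phi(s)$. We have $\mu\ne0$ because $f$ is a local diffeomorphism. So (5) and (7) give (6), and Lemma 10 applies.

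Choose $s$ and $k$ with $\Phi(s)\ne0$ and $\partial_k\Phi(s)\ne0$. The orbit of $j(s)$ under changes of the $k$-th coordinate has dimension $r$, as its restriction to the $k$-th axis shows. By Lemma 9, $\dim Z\ge r$ for every $r$. Hence $\Phi$ is not differentially algebraic.

Let $W$ be primitive. Then $H=G$, which is transitive on the elements of $X$ with non-zero linear part, so $Z=X$. Therefore the coordinates $s_i$ and the ratios $\rho_\alpha=\partial^\alpha\Phi/\Phi$, $|\alpha|\ge1$, are algebraically independent. Let $L$ be the field they generate, and let $e_1=(1,0,\dots,0)$. This field is closed under $\partial_1$, since

$$\partial_1\rho_\alpha=\rho_{\alpha+e_1}-\rho_\alpha\rho_{e_1}.$$

It remains to show that $\Phi$ is transcendental over $L$. Otherwise, let $\Phi^n+\cdots+c=0$ be its minimal equation, with $c\ne0$. Differentiate the equation and subtract $n\rho_{e_1}$ times the original. Minimality gives

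$$\partial_1c=n\rho_{e_1}c .$$

If the highest order of a $\rho_\alpha$ occurring in $c$ is $N\ge1$, then the left side involves a ratio of order $N+1$ and the right side does not. If no $\rho_\alpha$ occurs in $c$, then $\rho_{e_1}\in\mathbb R(s)$. Both cases contradict the independence just proved. □

### 4.2 Discussion on the reading

The matrix in Section 3.6 is primitive. So even in the symmetric network, whose stable curve is a line, no non-constant function that is analytic at the saddle can satisfy both (7) and an algebraic differential equation.

The theorem does not assert that an analytic eigenfunction exists, and it does not cover eigenfunctions that are merely smooth or that are singular at the fixed point. For $d=1$, it is the analogue for the sigmoid of the one-variable results recalled in Section 3.1.

## 5. Conclusion

For a tanh SRN with an invertible recurrent matrix, a stable manifold of a hyperbolic fixed point is differentially algebraic exactly when it is open in a synchrony plane. With two units, the only stable curves of saddles that have a formula are the bisectors and the lines parallel to the axes. Sakurai and Shinozawa chose a bisector for convenience, and our result shows that no curved manifold with a formula could have replaced it.

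These results concern exact descriptions. They do not prevent numerical approximation, and they do not decide which networks with curved manifolds are recognizers. The corresponding classification for singular weight matrices and for gated networks remains open.
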